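\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{Sum-of-norms clusters have light and blurred edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each cluster found by sum-of-norms clustering lies in a ball whose radius is
proportional to its mass. We ask how much data can sit at the edge of this ball,
and what the algorithm does with the data there. In dimension $d\ge2$, both
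answers are given by the top eigenvalue of a family of integral operators on the
sphere. We show that two unit balls, each with density proportional to
$|x|^{s-d}$ about its center, are separated across every positive gap if and only
if $s$ is at most an explicit constant, equal to $9/8$ when $d=3$. This
transition is of infinite order. We also show, with no symmetry assumption, that
when a continuous density extends across the edge of a cluster, the minimizer
leaves the cluster like the distance to the power $1/\alpha$, where
$\alpha\in[0,1)$ solves an eigenvalue equation. Reading off such a cluster from
$N$ datapoints then requires a tolerance of at most $N^{-1/\alpha+o(1)}$, and
$1/\alpha$ can be arbitrarily large.
\end{abstract}

\section{Introduction}

\subsection{Sum-of-norms clustering}

Sum-of-norms (SON) clustering \citep{Pel05,Hoc11,Lin11} gives each datapoint a
representative by solving a convex problem, and groups the points whose
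representatives agree. We use its measure-valued form, due to \citet{DM24}. For a
compactly supported finite measure $\mu$ on $\R^d$ and $\lambda>0$, let
$u_{\mu,\lambda}$ be the unique minimizer in $L^2(\mu;\R^d)$ of
\[
J_{\mu,\lambda}(u)\coloneqq\int|u(x)-x|^2\,\dif\mu(x)
+\lambda\iint|u(x)-u(x')|\,\dif\mu(x)\,\dif\mu(x').
\]
A dataset $X_1,\dots,X_N$ corresponds to $\mu_N=\frac1N\sum_n\delta_{X_n}$. The
measure $\mu$ is called \emph{$\lambda$-cohesive} if $u_{\mu,\lambda}$ is
constant, and $\lambda_1(\mu)$ denotes the infimum of such $\lambda$.

The minimizer has a canonical $1$-Lipschitz extension to $\R^d$, which we always
use (Lemma~\ref{l.resolvent}). By a \emph{cluster} we mean a level set of this
extension with positive mass. A cluster $B$ is a closed ball of radius
$\lambda\mu(B)$; this is essentially the bounding-ball theorem of \citet{NM21}
and \citet[Proposition~1.8]{DM24}. We call $\partial B$ the \emph{edge} of the
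cluster, and write $y_B$ for the value of $u_{\mu,\lambda}$ on $B$.

How much data can lie at the edge of a cluster, and what happens to it? On the
inner side, this decides whether the ball has to be larger than the data it
contains, and hence whether two groups of data can be separated when they nearly
touch. On the outer side, it decides how accurately the minimizer must be known
to tell which points belong to the cluster. We will see that both sides are
described by the same linear equation.

Throughout, $d\ge2$, $S$ is the unit sphere of $\R^d$, $\dif\theta$ is its
surface measure, $|S|$ is its area, and $\sgn x\coloneqq x/|x|$.

\subsection{The stochastic ball model}

Let $\sigma$ be a rotation-invariant probability measure whose support lies in
the closed unit ball and contains $S$. In the stochastic ball model
\citep{NW15,Awa15}, datapoints are drawn independently from the even mixture of
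two translates of $\sigma$, with centers at distance $2r\ge2$. The results of
\citet{DM24} imply that, for large $N$, SON clustering recovers the two balls for
suitable $\lambda$ if $r>\lambda_1(\sigma)$, and for no $\lambda$ if
$r<\lambda_1(\sigma)$; see Lemma~\ref{l.sampling}. Also, $\lambda_1(\sigma)\ge1$
by their Proposition~4.4. Thus \emph{the balls are separated across every
positive gap exactly when $\lambda_1(\sigma)=1$}, that is, when the data can
reach the edge of their cluster.

For $s>0$, let $\sigma_s$ be the probability measure on the unit ball with
density proportional to $|x|^{s-d}$. \citet[Propositions~2.7 and~2.8]{DM24} show
that $\lambda_1(\sigma_d)>1$, which is the source of their failure theorem, and
that $\lambda_1(\sigma_1)=1$. The general recovery conditions of \citet{Pan17}
and \citet{STY21} use only the diameters of the balls, and require $r>2$. Our
first theorem locates the transition. For $-2<z<1$, set
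\begin{equation}\label{e.m}
m_d(z)\coloneqq
\frac{\Gamma(\frac d2)\,\Gamma(\frac{d+1}2)\,\Gamma(1+\frac z2)\,\Gamma(\frac{1-z}2)}
{\sqrt\pi\,\Gamma(\frac{d-z}2)\,\Gamma(\frac{d+1+z}2)},
\qquad s_d\coloneqq\frac1{m_d(-\frac12)},
\qquad \Sigma_d\coloneqq(\log m_d)''(-\tfrac12).
\end{equation}
We have $s_d>1$, and
\[
s_2=\frac{2\,\Gamma(5/4)^2}{\Gamma(3/4)^2}=1.094\ldots,\qquad s_3=\frac98,\qquad
\lim_{d\to\infty}s_d=\frac{\sqrt\pi}{\Gamma(3/4)^2}=1.180\ldots
\]

\begin{thm}\label{t.balls}
Let $\sigma$ be as above, and let $F(h)\coloneqq\sigma(\{|x|>1-h\})$.
\begin{enumerate}
\item If $F(h)\le s_dh$ for every $h>0$, then $\lambda_1(\sigma)=1$.
\item If $\liminf_{h\downarrow0}F(h)/h>s_d$, then $\lambda_1(\sigma)>1$.
\item We have $\lambda_1(\sigma_s)=1$ if and only if $s\le s_d$. As
$s\downarrow s_d$,
\begin{equation}\label{e.essential}
\lambda_1(\sigma_s)-1
=\exp\left(-(\pi+o(1))\sqrt{\frac{s_d\Sigma_d}{8(s-s_d)}}\right).
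\end{equation}
\end{enumerate}
\end{thm}

When $F$ is concave on $[0,1]$, the first two parts cover all cases, and success
across every gap depends only on the slope $F'(0)$. In dimension three,
\eqref{e.essential} reads
$\lambda_1(\sigma_s)-1=\exp(-(\pi+o(1))/\sqrt{8s-9})$.

The reason for this behavior is that, in logarithmic coordinates, the optimality
condition is a convolution equation of Fisher--KPP type, in which $\lambda-1$
acts as a cutoff in the sense of \citet{BD97}. A singularity like
\eqref{e.essential} is known for the survival probability of a killed branching
random walk \citep{DS07,GHS11}. Our trigonometric test functions and barriers are
adapted from that subject; see in particular \citet{BG11}.

\subsection{The structure of the edge}

We now drop the symmetry assumption. For $a,b>0$ and $\theta,\theta'\in S$ with
$\theta'\ne\pm\theta$, let
\begin{equation}\label{e.K}
K(a,\theta;b,\theta')\coloneqq-\partial_a\partial_b|a\theta-b\theta'|
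=\frac{ab\,(1-(\theta\cdot\theta')^2)}{|a\theta-b\theta'|^3}.
\end{equation}
This kernel is positive, symmetric, and homogeneous of degree $-1$ in $(a,b)$.

\begin{defn}
Let $g\ge0$ be a continuous function on $S$, not identically zero, and let
$-2<z<1$. We denote by $\rho_g(z)$ the norm on $L^2(g\,\dif\theta)$ of the
operator
\[
T_{g,z}\varphi(\theta)\coloneqq\int_Sk_z(\theta,\theta')\varphi(\theta')g(\theta')\,\dif\theta',
\qquad k_z(\theta,\theta')\coloneqq\int_0^\infty K(1,\theta;b,\theta')\,b^z\,\dif b.
\]
\end{defn}

By Lemma~\ref{l.perron}, $\rho_g(z)$ is a simple eigenvalue with a positive
eigenfunction, and it is strictly increasing in $z\in[-1/2,1)$. If $g$ is
constant with integral $s$, then $\rho_g=s\,m_d$ (Proposition~\ref{p.constant}).
So the condition $s\le s_d$ says that $\rho_g(-1/2)\le1$, and in this form it
extends to general measures.

\begin{thm}\label{t.inner}
Let $\mu$ be a probability measure on the closed unit ball, with mean zero.
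Suppose that $\mu$ has a continuous density $f$ on some shell
$\{1-\eta_0\le|x|\le1\}$, and that $g\coloneqq f|_S$ is not identically zero.
\begin{enumerate}
\item If $\rho_g(-1/2)>1$, then $\lambda_1(\mu)>1$.
\item If $\rho_g(-1/2)<1$, then $\lambda_1(\mu^\eta)=1$ for all small $\eta>0$,
where $\mu^\eta$ is obtained from $\mu$ by moving the mass of $\{|x|<1-\eta\}$ to
its centroid.
\end{enumerate}
\end{thm}

The second part shows that, apart from the case of equality, no stronger
condition on the density at the edge is necessary for $\lambda_1=1$.

We turn to the outer side. In dimension one, the population behavior of SON
clustering was described by \citet{RM17}. There, the minimizer has slope
$1-2\lambda f$ off the clusters, so it typically leaves a cluster linearly. In
higher dimensions it leaves more slowly, with an exponent that depends on the
density along the whole edge.

\begin{thm}\label{t.outer}
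Let $\mu$ be a compactly supported probability measure, let $\lambda>0$, and let
$B$ be a cluster, with center $c$ and radius $r$. Suppose that $\mu$ has a
continuous density $f$ in a neighborhood of $\partial B$, and that
$g(\theta)\coloneqq\lambda r^{d-1}f(c+r\theta)$ is not identically zero.
\begin{enumerate}
\item There is a unique $\alpha\in[0,1)$ such that $\rho_g(\alpha)=1$.
\item The function $M(t)\coloneqq\mu(\{0<|u_{\mu,\lambda}-y_B|\le t\})$ satisfies
$M(at)/M(t)\to a^\alpha$ as $t\downarrow0$, for every $a>0$.
\item Let $\varphi$ solve $T_{g,\alpha}\varphi=\varphi$ on $S$, with
$\int\varphi g\,\dif\theta=1$. As $\dist(x,B)\downarrow0$,
\[
\dist(x,B)=(1+o(1))\,\lambda\,\varphi(\sgn(x-c))\,M(|u_{\mu,\lambda}(x)-y_B|).
\]
\end{enumerate}
\end{thm}

In particular,
\[
|u_{\mu,\lambda}(x)-y_B|=\dist(x,B)^{1/\alpha+o(1)},
\]
where for $\alpha=0$ this means decay faster than every power. If $\mu$ has a
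continuous density on $\R^d$ and $\{f>0\}$ is connected, then the theorem applies
to every cluster of mass less than one.

\subsection{Stability of the edge under sampling}

Numerical solvers return approximate minimizers, and a common practice is to
merge representatives that are within some tolerance of each other; see
\citet{JV20}, who give a certified alternative. Theorem~\ref{t.outer} suggests
that many points outside a cluster have representatives extremely close to that
of the cluster. To count them, we assume that $B$ was not created by a jump at
exactly the parameter $\lambda$:
\begin{equation}\label{e.nojump}
\sup\{\mu(A)\ :\ A\subseteq B,\ \lambda_1(\mu|_A)<\lambda\}=\mu(B).
\end{equation}
Outside a countable set of values of $\lambda$, this holds for every cluster
(Lemma~\ref{l.countable}).

\begin{thm}\label{t.sample}
In the setting of Theorem~\ref{t.outer}, assume \eqref{e.nojump}, and let
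$X_1,X_2,\dots$ be independent with law $\mu$. Almost surely, there are clusters
$B_N$ of $\mu_N$ whose centers and radii converge to those of $B$, and for every
$\beta>0$ with $\alpha\beta<1$,
\[
\#\left\{n\le N\ :\ 0<|u_{\mu_N,\lambda}(X_n)-y_{B_N}|\le N^{-\beta}\right\}
=N^{1-\alpha\beta+o(1)}.
\]
\end{thm}

Thus, even when applied to the exact minimizer, a tolerance $N^{-\beta}$ with
$\beta<1/\alpha$ wrongly adds a power of $N$ points to the cluster. For instance,
for $\sigma_s$ with $d=3$ and $s=0.88$, we have $1/\alpha=5$ for every
$\lambda\in(0,1)$. We do not prove the converse statement that $\beta>1/\alpha$
is enough.

The gradient of the fusion term is the spatial rank function of \citet{Cha96},
whose inverse was studied for regularly varying laws by \citet{GS15}. Here
regular variation is a conclusion, and its index is selected by the equation.
Anomalous exponents were also found numerically by \citet{HB10} in the collapse
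of the gradient flow of the same interaction energy. Finally, all our results
concern the unweighted method. With suitable local weights, \citet{DM22} separate
arbitrarily close uniform balls in a mean-square sense.

Section~\ref{s.examples} contains examples, and Section~\ref{s.kkt} puts the
optimality conditions in the form we need. We prove Theorem~\ref{t.balls} in
Section~\ref{s.radial}, Theorem~\ref{t.inner} in Section~\ref{s.inner}, and
Theorems~\ref{t.outer} and~\ref{t.sample} in Section~\ref{s.outer}.

\section{Examples}\label{s.examples}

We begin with three cases in which $\rho_g$ or $\alpha$ can be computed.

\begin{prop}[Constant density]\label{p.constant}
For $-2<z<1$, we have $|S|^{-1}\int k_z(\theta,\theta')\,\dif\theta'=m_d(z)$.
Hence $\rho_g(z)=s\,m_d(z)$ if $g\equiv s/|S|$.
\end{prop}

\begin{proof}
Both sides are analytic in $z$, so we may take $0<z<1$. The integral
\[
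I(x)\coloneqq\frac1{|S|}\int_{\R^d}\bigl(|x-y|-|y|+x\cdot\sgn y\bigr)|y|^{z-d}\,\dif y
\]
converges, and equals $C|x|^{1+z}$ by symmetry and scaling. The Hessian of
$|\cdot|$ is locally integrable, so we may differentiate twice under the integral
away from the origin. The second radial derivative and the Laplacian at
$\theta\in S$ give
\[
Cz(1+z)=\frac1{|S|}\int k_z(\theta,\theta')\,\dif\theta',\qquad
C(1+z)(z+d-1)=\frac{d-1}{|S|}\int\frac{|y|^{z-d}}{|\theta-y|}\,\dif y.
\]
By the Riesz composition formula \citep[Section~5.10]{LL01}, the last integral is
\[
\pi^{d/2}\,\frac{\Gamma(\frac{d-1}2)\,\Gamma(\frac z2)\,\Gamma(\frac{1-z}2)}
{\Gamma(\frac12)\,\Gamma(\frac{d-z}2)\,\Gamma(\frac{d-1+z}2)}.
\]
Eliminating $C$ and using $|S|=2\pi^{d/2}/\Gamma(d/2)$ gives \eqref{e.m}. The
last claim follows because constants are positive eigenfunctions.
\end{proof}

\begin{prop}[The case $z=0$]
The number $\rho_g(0)$ is the largest eigenvalue of the $(d+1)\times(d+1)$ matrix
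$\int(1,\theta)\otimes(1,\theta)\,g(\theta)\,\dif\theta$. In the setting of
Theorem~\ref{t.outer}, this eigenvalue is at most $1$, with equality if and only
if $\alpha=0$. In particular, $\lambda\int_{\partial B}f\le1$.
\end{prop}

\begin{proof}
Integrating \eqref{e.K} in $b$ gives
$k_0(\theta,\theta')=1+\theta\cdot\theta'$. The rest follows from
$\rho_g(\alpha)=1$ and the strict monotonicity of $\rho_g$.
\end{proof}

\begin{prop}[Power-law balls]
Let $s,\lambda\in(0,1)$ and $r\coloneqq\lambda^{1/(1-s)}$. Then $\{|x|\le r\}$ is
a cluster of $\sigma_s$, it satisfies \eqref{e.nojump}, and its exponent solves
$s\,m_d(\alpha)=1$. Every $\alpha\in(0,1)$ occurs in this way. When $d=3$,
\[
\alpha=\frac{\sqrt{9-8s}-1}2.
\]
\end{prop}

\begin{proof}
By Theorem~\ref{t.balls} and scaling, the restriction of $\sigma_s$ to
$\{|x|\le r'\}$ has $\lambda_1=(r')^{1-s}$ for $r'\le1$. A cohesive set lies in a
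single cluster \citep[Theorem~1.3]{DM24}, so some cluster contains
$\{|x|\le r\}$. It is centered at the origin by symmetry, and its radius solves
$r'=\lambda\min(r',1)^s$, so $r'=r$. Smaller balls give \eqref{e.nojump}. The
function $g$ is constant with integral $\lambda sr^{s-1}=s$. Finally, $m_d$
increases from $1$ to $\infty$ on $[0,1)$, and $m_3(z)=2/((2+z)(1-z))$.
\end{proof}

\section{Consequences of the KKT conditions}\label{s.kkt}

In this section $\mu$ is a compactly supported probability measure. Define
\begin{equation}\label{e.Phi}
\Phi(y)\coloneqq\frac12|y|^2+\lambda\int|y-u_{\mu,\lambda}(x')|\,\dif\mu(x').
\end{equation}

\begin{lem}\label{l.resolvent}
For $x\in\R^d$, let $u(x)$ be the unique $y$ such that $x\in\partial\Phi(y)$.
Then $u$ is $1$-Lipschitz, $|u(x)-x|\le\lambda$, and $u=u_{\mu,\lambda}$
$\mu$-almost everywhere. The set $u^{-1}(y)$ is the closed ball with radius
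$\lambda\mu(\{u=y\})$ and center
$y-\lambda\int_{\{u\ne y\}}\sgn(u-y)\,\dif\mu$.
\end{lem}

\begin{proof}
The first two properties hold because the second term in \eqref{e.Phi} is convex
and $\lambda$-Lipschitz. The KKT conditions \citep[Theorem~4.1]{DM24} state that
$x-u_{\mu,\lambda}(x)=\lambda\int w(x,x')\,\dif\mu(x')$ for $\mu$-a.e.\ $x$,
where $w(x,x')$ is a subgradient of $|\cdot|$ at
$u_{\mu,\lambda}(x)-u_{\mu,\lambda}(x')$. Hence
$x\in\partial\Phi(u_{\mu,\lambda}(x))$. Lastly, $u^{-1}(y)=\partial\Phi(y)$, and
$\Phi$ is the sum of $\lambda\mu(\{u=y\})\,|\cdot-y|$ and a function that is
differentiable at $y$, with gradient equal to the stated center.
\end{proof}

Let $P(y,y')\coloneqq|y|+|y'|-|y-y'|$.

\begin{lem}\label{l.cohesive}
Suppose that $\mu$ has mean zero. Then $\mu$ is $\lambda$-cohesive if and only if
every bounded measurable $U\colon\R^d\to\R^d$ satisfies
\begin{equation}\label{e.coh1}
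2\int U(x)\cdot x\,\dif\mu(x)\le\lambda\iint|U(x)-U(x')|\,\dif\mu(x)\,\dif\mu(x'),
\end{equation}
or equivalently
\begin{equation}\label{e.coh2}
\frac\lambda2\iint P(U(x),U(x'))\,\dif\mu(x)\,\dif\mu(x')
\le\int\bigl(\lambda|U(x)|-U(x)\cdot x\bigr)\,\dif\mu(x).
\end{equation}
In particular, these inequalities hold at $\lambda=\lambda_1(\mu)$.
\end{lem}

\begin{proof}
A constant minimizer must be zero. Inequality \eqref{e.coh1} says that the
derivative of the convex functional $J_{\mu,\lambda}$ at $0$ in the direction $U$
is nonnegative. Bounded $U$ suffice since $u_{\mu,\lambda}$ is bounded.
\end{proof}

Integrating \eqref{e.K}, we have for $\theta'\ne\pm\theta$, $a>0$ and $b\ge0$
that
\begin{align}
P(a\theta,b\theta')&=\int_0^a\!\!\int_0^bK(a',\theta;b',\theta')\,\dif b'\,\dif a',
\label{e.P}\\
\partial_a|a\theta-b\theta'|+\theta\cdot\theta'
&=\int_b^\infty K(a,\theta;b',\theta')\,\dif b'.\label{e.p}
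\end{align}
Suppose that $U(x)=\ell(x)\sgn x$ with $\ell\ge0$, and that for each $a>0$ the
image of $\mu|_{\{\ell>a\}}$ under $\sgn$ has a density $G(a,\cdot)$ on $S$. Then
\eqref{e.P} gives
\begin{equation}\label{e.Q}
\iint P(U(x),U(x'))\,\dif\mu\,\dif\mu=Q(G)\coloneqq
\int K(a,\theta;b,\theta')G(a,\theta)G(b,\theta')\,\dif a\,\dif\theta\,\dif b\,\dif\theta'.
\end{equation}

\section{Rotation-invariant measures}\label{s.radial}

In this section we prove Theorem~\ref{t.balls}. For a function $G\ge0$ on
$(0,\infty)$, let
\[
\K G(a)\coloneqq\frac1{|S|}\int_0^\infty\!\!\int_SK(a,\theta;b,\theta')G(b)\,\dif\theta'\,\dif b,
\]
which does not depend on $\theta$. The operator $\K$ commutes with dilations, and
multiplies $a^z$ by $m_d(z)$. In the variable $\log a$ it is a convolution with a
probability density, so $\K G$ is continuous when $G$ is bounded. Moreover,
\begin{equation}\label{e.Z}
G(a)=a^{-1/2}\chi(\log a)\quad\Longrightarrow\quad
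s_d\,\K G(a)=a^{-1/2}\,\E\chi(\log a+Z),
\end{equation}
where $Z$ is a random variable with $\E e^{zZ}=s_d\,m_d(z-\frac12)$ for
$|z|<\frac32$. This variable is symmetric and has variance $\Sigma_d$.

We use the definition of $F(h)$ for all real $h$, so that $F(h)=0$ for $h\le0$.
The next lemma will give upper bounds on $\lambda_1(\sigma)$, and the one after
it lower bounds.

\begin{lem}\label{l.kpp}
The function $G(a)\coloneqq\sigma(\{|u_{\sigma,\lambda}|>a\})$ has bounded
support, and
\begin{equation}\label{e.kpp}
G(a)=F\bigl(\lambda\K G(a)-(\lambda-1)-a\bigr)\qquad\text{for all }a>0.
\end{equation}
\end{lem}

\begin{proof}
The minimizer is bounded on the unit ball. By uniqueness, its law under $\sigma$
is rotation-invariant, so $\Phi$ is radial. By \eqref{e.P},
$\Phi(a\theta)=\Phi(0)+\frac12a^2+\lambda a-\lambda\int_0^a\K G$. By
Lemma~\ref{l.resolvent}, $|u_{\sigma,\lambda}(x)|$ is the minimizer over $a\ge0$
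of the strictly convex function $\Phi(a\theta)-a|x|$. It therefore exceeds $a$ if
and only if $|x|>a+\lambda-\lambda\K G(a)$.
\end{proof}

\begin{lem}\label{l.test}
Let $q$ be the quantile function of $1-|x|$ under $\sigma$. Suppose that
$q(p)\le p/s$ for $0<p\le\eta$, where $\eta<1$. Then, for every $L\ge4$,
\[
\lambda_1(\sigma)-1\ge\frac{\eta L}{8s}\,e^{-L/2}
\left[\frac s{s_d}\left(1-\frac{\pi^2\Sigma_d}{2L^2}\right)-1-\frac C{L^3}\right],
\]
with $C$ an absolute constant.
\end{lem}

\begin{proof}
Let $\xi$ and $\Theta$ be independent and uniform on $(0,1)$ and $S$, so that
$X\coloneqq(1-q(\xi))\Theta$ has law $\sigma$. Given a nonincreasing
$\gamma\colon(0,\infty)\to[0,1]$ with bounded support, set
$U\coloneqq\Theta\int_0^\infty\mathbf 1_{\{\xi<\eta\gamma(a)\}}\,\dif a$, and let
$U'$ be an independent copy of $U$. By the hypothesis and \eqref{e.P},
\[
\E[U\cdot X]\ge\eta\int\gamma-\frac{\eta^2}{2s}\int\gamma^2,\qquad
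\E|U-U'|=2\eta\int\gamma-\eta^2\int\gamma\,\K\gamma.
\]
Applying \eqref{e.coh1} to $\E[U\mid X]$ and using Jensen's inequality gives
$2\E[U\cdot X]\le\lambda_1(\sigma)\,\E|U-U'|$. Since $\lambda_1(\sigma)\ge1$,
\begin{equation}\label{e.test}
(\lambda_1(\sigma)-1)\int\gamma\ge
\frac\eta{2s}\left(s\int\gamma\,\K\gamma-\int\gamma^2\right).
\end{equation}

Now let $\chi(x)\coloneqq\sin(\pi x/L)\mathbf 1_{[0,L]}(x)$,
$\gamma_0(a)\coloneqq a^{-1/2}\chi(\log a)$, and
$\gamma(a)\coloneqq\sup_{b\ge a}\gamma_0(b)$. We have $\gamma_0\le\pi/L<1$, and
$\gamma_0$ is nonincreasing on $[e^2,\infty)$. Hence
$\int\gamma^2\le L/2+e^2\pi^2/L^2$. Also $\int\gamma\le2e^{L/2}$. Finally, by
\eqref{e.Z},
\[
s_d\int\gamma\,\K\gamma\ge s_d\int\gamma_0\,\K\gamma_0
=\|\chi\|_2^2-\frac12\E\|\chi-\chi(\cdot+Z)\|_2^2
\ge\|\chi\|_2^2-\frac{\Sigma_d}2\|\chi'\|_2^2,
\]
and the right side equals $\frac L2(1-\pi^2\Sigma_d/(2L^2))$. We insert these
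three bounds into \eqref{e.test}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.balls}]
\emph{Step 1.} We prove part~1. Take $\lambda=1$ in Lemma~\ref{l.kpp}, and let
$A\coloneqq\sup_a\sqrt a\,G(a)<\infty$. Then $s_d\K G(a)\le Aa^{-1/2}$, so
\eqref{e.kpp} and $G\le1$ give
\[
\sqrt a\,G(a)\le\min\bigl(\sqrt a,\,(A-s_da^{3/2})_+\bigr).
\]
If $A>0$, the supremum of the right side is less than $A$, a contradiction. Thus
$G=0$, and $\sigma$ is $1$-cohesive.

\emph{Step 2.} Under the assumption of part~2, the hypothesis of
Lemma~\ref{l.test} holds for some $s>s_d$ and $\eta>0$. Taking $L$ large proves
part~2. For $\sigma_s$ and $h\ge0$, we have
$F(h)=1-(1-h)_+^s\le\max(s,1)h$ and $F'(0+)=s$. The first claim of part~3
follows.

\emph{Step 3.} We prove the lower bound in \eqref{e.essential}. Given $\kappa>0$
and $s>s_d$, define $L$ by
\begin{equation}\label{e.L}
\frac s{s_d}=1+\frac{\kappa^2\Sigma_d}{2L^2},\qquad\text{that is,}\qquad
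\frac L2=\kappa\sqrt{\frac{s_d\Sigma_d}{8(s-s_d)}}.
\end{equation}
Below, constants may depend on $d$ and $\kappa$, and $s$ is close to $s_d$, so
that $L$ is large. Since $q(p)=1-(1-p)^{1/s}\le p/(s(1-p))$, Lemma~\ref{l.test}
applies with $\eta=L^{-3}$ and with $s(1-\eta)$ in place of $s$. For every fixed
$\kappa>\pi$, it gives $\lambda_1(\sigma_s)-1\ge cL^{-4}e^{-L/2}$.

\emph{Step 4.} For the upper bound, fix $0<\kappa<\kappa'<\pi$, define $L$ by
\eqref{e.L}, and set $\eps\coloneqq e^{-L/2}$ and $\lambda\coloneqq1+\eps$. We
must show that $\sigma_s$ is $\lambda$-cohesive. Fix a smooth positive function
$\chi$ on $\R$, constant outside a compact set, with
$\chi(y)=\cos(\kappa'(y-\frac12))$ on $[0,1]$. Let
$V(a)\coloneqq a^{-1/2}\chi(L^{-1}\log a)$. For large $L$, this function
decreases from $\infty$ to $0$. In this step we show that
\begin{equation}\label{e.barrier}
F(\lambda\K V-\eps)<V\qquad\text{on }(0,\infty).
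\end{equation}
By \eqref{e.Z} and Taylor's formula, we have uniformly in $a$ that
\begin{equation}\label{e.taylor}
\frac{\lambda s\,\K V(a)}{V(a)}
=1+\frac{\Sigma_d}{2L^2}\left(\kappa^2+\frac{\chi''}\chi(L^{-1}\log a)\right)+O(L^{-3})
\le1+\frac C{L^2}.
\end{equation}
Recall that $F(h)\le sh_+$. If $1\le a\le e^L$, then $\chi''/\chi=-\kappa'^2$, so
the ratio in \eqref{e.taylor} is less than $1$, and \eqref{e.barrier} holds. If
$a>e^L$, then $V(a)\le C\eps$, so
$\lambda s\K V-s\eps\le V+C\eps L^{-2}-s\eps<V$, and \eqref{e.barrier} holds
again. If $a<1$, then $h\coloneqq(1+CL^{-2})V(a)/s$ is bounded below by a
positive constant. As $F$ is concave on $[0,\infty)$ and $s\ge s_d>1$, we then
have $F(h)\le(1-c)sh$ with $c>0$ independent of $L$. This is less than $V(a)$ for
large $L$.

\emph{Step 5.} Let $G$ be as in Lemma~\ref{l.kpp}. By \eqref{e.kpp}, it is
continuous. If $G\ne0$, there is a smallest $\tau>0$ such that
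$G\le V_\tau\coloneqq V(\cdot/\tau)$. Since $G$ is bounded with bounded support
and $V(0+)=\infty$, we have $G(a)=V_\tau(a)$ at some $a>0$. But \eqref{e.kpp},
the monotonicity of $F$ and $\K$, and \eqref{e.barrier} give
\[
G(a)\le F(\lambda\K V_\tau(a)-\eps)<V_\tau(a).
\]
Hence $G=0$, and $\lambda_1(\sigma_s)\le1+e^{-L/2}$. Letting $\kappa\to\pi$ here
and in Step~3 proves \eqref{e.essential}.
\end{proof}

\section{The inner side of the edge}\label{s.inner}

We need a version of the classical inequality for kernels homogeneous of degree
$-1$ \citep[Theorem~319]{HLP52}. The proof is Schur's test.

\begin{lem}\label{l.schur}
If $g$ is continuous and positive on $S$, then every $G\ge0$ satisfies
\[
Q(G)\le\rho_g(-1/2)\iint\frac{G(a,\theta)^2}{g(\theta)}\,\dif\theta\,\dif a.
\]
\end{lem}

\begin{proof}
Let $\varphi$ be the positive eigenfunction of $T_{g,-1/2}$, and put
$W(a,\theta)\coloneqq a^{-1/2}\varphi(\theta)g(\theta)$. By homogeneity,
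$\iint K(a,\theta;b,\theta')W(b,\theta')\,\dif\theta'\,\dif b
=\rho_g(-1/2)W(a,\theta)/g(\theta)$. It remains to integrate the inequality
$2GG'\le G^2W'/W+G'^2W/W'$ against $K$, where primes denote evaluation at
$(b,\theta')$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.inner}]
\emph{Step 1.} We suppose that $\lambda_1(\mu)\le1$, and show that
$\rho_g(-1/2)\le1$. Let $\varphi$ be the positive eigenfunction of $T_{g,-1/2}$
with $\int\varphi^2g=1$, and let
$\gamma(a)\coloneqq\min(1,a^{-1/2})\mathbf 1_{\{a<e^L\}}$. For small $\eta>0$,
define $\ell\ge0$ on the unit ball by
\[
\{\ell>a\}=\{x\ :\ 1-|x|<\eta\gamma(a)\varphi(\sgn x)\},\qquad a>0,
\]
and take $U=\ell\sgn x$. As $\eta\downarrow0$, the function $G$ in \eqref{e.Q}
satisfies $G/\eta\to\gamma\varphi g$, and
\[
\eta^{-2}\int(|U|-U\cdot x)\,\dif\mu
=\eta^{-2}\int_0^\infty\!\!\int_{\{\ell>a\}}(1-|x|)\,\dif\mu\,\dif a
\longrightarrow\frac12\int\gamma^2=\frac{L+1}2.
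\]
So \eqref{e.coh2} with $\lambda=1$ and Fatou's lemma give
$Q(\gamma\varphi g)\le L+1$. On the other hand,
$\int\gamma(a)\gamma(ab)\,\dif a\ge b^{-1/2}(L-|\log b|)_+$, so by homogeneity
\[
\frac{Q(\gamma\varphi g)}L\ge\int K(1,\theta;b,\theta')\,b^{-1/2}
\left(1-\frac{|\log b|}L\right)_+(\varphi g)(\theta)\,(\varphi g)(\theta')
\,\dif b\,\dif\theta\,\dif\theta'.
\]
The right side increases to $\rho_g(-1/2)$ as $L\to\infty$. This proves part~1.

\emph{Step 2.} Suppose now that $\rho_g(-1/2)<1$. By Lemma~\ref{l.perron}, we can
add a small positive constant to $g$ to get a function $\tilde g$ with
$\tilde\rho\coloneqq\rho_{\tilde g}(-1/2)<1$. Let $\eta<1/2$ be so small that
$|x|^{d-1}f(x)\le\tilde g(\sgn x)$ on the shell $\{1-\eta\le|x|\le1\}$.

The measure $\mu^\eta$ has mean zero and its support meets $S$, so
$\lambda_1(\mu^\eta)\ge1$ by \citet[Proposition~4.4]{DM24}. We verify
\eqref{e.coh2} for $\mu^\eta$ with $\lambda=1$. Since \eqref{e.coh1} is unchanged
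when a constant is added to $U$, we may assume that $U$ vanishes off the shell.
Let $\ell\coloneqq|U|$, let $G$ be associated with $\ell$ as in \eqref{e.Q}, and
put $n(a)\coloneqq\mu(\{\ell>a\})$. Where $U(x)\ne0$, let $\vartheta(x)\in[0,\pi]$
be the angle between $U(x)$ and $x$.

If $\phi$ is the angle between $\theta$ and $\theta'$, then
$|\partial_\phi P(a\theta,b\theta')|=ab\sin\phi/|a\theta-b\theta'|\le\min(a,b)$.
Replacing $U(x)$ by $\ell(x)\sgn x$ thus changes $P(U(x),U(x'))$ by at most
$(\vartheta(x)+\vartheta(x'))\min(\ell(x),\ell(x'))$. So the left side of
\eqref{e.coh2} is at most
\[
\frac12Q(G)+\int_0^\infty\!\!\int_{\{\ell>a\}}n(a)\,\vartheta\,\dif\mu\,\dif a.
\]
Since $|x|(1-\cos\vartheta)\ge\vartheta^2/\pi^2$ on the shell, the right side is
at least
\[
\int_0^\infty\!\!\int_{\{\ell>a\}}\left(1-|x|+\frac{\vartheta^2}{\pi^2}\right)\dif\mu\,\dif a.
\]
A measure on $[0,\infty)$ with mass $G$ and density at most $\tilde g$ has first
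moment at least $G^2/(2\tilde g)$. Applied along each ray, this gives
$\int_{\{\ell>a\}}(1-|x|)\,\dif\mu\ge\int G^2/(2\tilde g)\,\dif\theta$. Using
also Lemma~\ref{l.schur} and $n\vartheta-\vartheta^2/\pi^2\le\pi^2n^2/4$, we find
that the right side of \eqref{e.coh2} exceeds the left side by at least
\[
\frac{1-\tilde\rho}2\iint\frac{G^2}{\tilde g}\,\dif\theta\,\dif a
-\frac{\pi^2}4\int n(a)^3\,\dif a.
\]
Now $n(a)\le\eta\int\tilde g$, and
$n(a)^2\le\int\tilde g\cdot\int G^2/\tilde g\,\dif\theta$ by the Cauchy--Schwarz
inequality. The last display is therefore nonnegative once $\eta$ is below a
threshold that does not depend on $U$.
\end{proof}

\section{The outer side of the edge}\label{s.outer}

We will magnify the representatives around $y_B$. The limits solve a linear
equation, and we first show that this equation has only one relevant solution.
Throughout this section, $g\ge0$ is continuous on $S$ and not identically zero.

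\subsection{A Liouville property}

Let $E$ be the compact space formed by $[0,\infty]\times S$ and an isolated point
$*$. For $e\in E$, define a function $\psi_e$ on $\R^d$ by
\begin{gather*}
\psi_{(b,\theta')}(y)\coloneqq\max(1,b)\bigl(|y-b\theta'|-b+y\cdot\theta'\bigr)
\quad\text{for }b<\infty,\\
\psi_{(\infty,\theta')}(y)\coloneqq\tfrac12\bigl(|y|^2-(y\cdot\theta')^2\bigr),
\qquad\psi_*(y)\coloneqq\tfrac12|y|^2.
\end{gather*}
These functions are convex and nonnegative, vanish at $0$, and are jointly
continuous in $(e,y)$. Their subgradients at $y$ have norm at most
$2\max(1,|y|)$.

For a probability measure $\zeta$ on $E$, let
$\Psi_\zeta\coloneqq\int\psi_e\,\dif\zeta(e)$, and let $H_\zeta(a,\theta)$ be the
right derivative of $a\mapsto\Psi_\zeta(a\theta)$. Let $\nu_\zeta$ be the measure
$\max(1,b)\,\dif\zeta$ on $[0,\infty)\times S$, so that
\begin{equation}\label{e.mass}
\int_1^\infty\nu_\zeta(\{b\le a\})\,\frac{\dif a}{a^2}=\zeta([0,\infty)\times S)\le1.
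\end{equation}
We denote by $\mathcal L$ the set of $\zeta$ such that
\begin{equation}\label{e.limit}
\nu_\zeta([0,a]\times\dif\theta)=H_\zeta(a,\theta)\,g(\theta)\,\dif\theta
\end{equation}
for almost every $a>0$, and hence for every $a>0$ by right-continuity.

If $\zeta_n\to\zeta$ weakly, then $\Psi_{\zeta_n}\to\Psi_\zeta$ locally
uniformly. By convexity, $H_{\zeta_n}\to H_\zeta$ almost everywhere, with locally
uniform bounds. The left side of \eqref{e.limit} converges weakly for all but
countably many $a$. Thus $\mathcal L$ is compact.

The next lemma is in the spirit of the theorem of \citet{Den60} on positive
solutions of convolution equations.

\begin{lem}\label{l.liouville}
Suppose that $\mathcal L$ is not empty. Then there is a unique $\alpha\in[0,1)$
with $\rho_g(\alpha)=1$. The solution of $T_{g,\alpha}\varphi=\varphi$ with
$\int\varphi g=1$ is continuous and positive, and every $\zeta\in\mathcal L$
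satisfies
\[
H_\zeta(a,\theta)=(1-\alpha)\,a^\alpha\varphi(\theta).
\]
\end{lem}

\begin{proof}
\emph{Step 1.} Every $\zeta\in\mathcal L$ is carried by $[0,\infty)\times S$.
Otherwise, $\Psi_\zeta$ would be the sum of a nonzero nonnegative quadratic form
$A$ and a function that is nondecreasing along rays. Then
$H_\zeta(a,\theta)\ge2aA(\theta)$. As $A>0$ almost everywhere on $S$,
\eqref{e.limit} would give $\nu_\zeta(\{b\le a\})\ge ca$, contradicting
\eqref{e.mass}.

\emph{Step 2.} By \eqref{e.limit}, the angular marginal of $\nu_\zeta$ is
absolutely continuous. In particular, $\Psi_\zeta$ is differentiable away from
$0$. Differentiable convex functions are $C^1$, and their convergence to a
differentiable limit implies locally uniform convergence of the gradients
\citep[Theorems~25.5 and~25.7]{Roc70}. So $H_\zeta(a,\theta)$ is jointly
continuous on $\mathcal L\times(0,\infty)\times S$.

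By \eqref{e.p}, Fubini's theorem, \eqref{e.limit} and homogeneity, $H=H_\zeta$
satisfies
\begin{equation}\label{e.linear}
H(a,\theta)=\int_0^\infty\!\!\int_SK(1,\theta;b,\theta')H(ab,\theta')g(\theta')\,\dif\theta'\,\dif b
\end{equation}
at every point. Since $K>0$, a nonnegative solution of \eqref{e.linear} that
vanishes at one point has $Hg=0$ almost everywhere, and so vanishes identically.
As $\nu_\zeta\ne0$, we conclude that $H_\zeta>0$.

\emph{Step 3.} Let $\zeta\in\mathcal L$ and $a_0>0$. The image of $\nu_\zeta$
under $b\mapsto b/a_0$, once normalized, equals $\nu_{\zeta'}$ for some
$\zeta'\in\mathcal L$, and $H_{\zeta'}(a,\theta)$ is a constant multiple of
$H_\zeta(a_0a,\theta)$. Fix $\tau>1$, and let
\[
\Lambda\coloneqq\max_{\zeta\in\mathcal L,\ \theta\in S}
\frac{H_\zeta(\tau,\theta)}{H_\zeta(1,\theta)}.
\]
Let $H$ correspond to a maximizer. By the invariance just noted,
$\Lambda H(a,\theta)-H(\tau a,\theta)$ is nonnegative for all $(a,\theta)$. It
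solves \eqref{e.linear} and vanishes at one point, so it is zero.

Write $\Lambda=\tau^z$, so that $a^{-z}H(a,\theta)$ is invariant under
$a\mapsto\tau a$. We have $z\ge0$ because $H$ is nondecreasing in $a$, and $z<1$
by \eqref{e.mass} and \eqref{e.limit}. Integrating \eqref{e.linear} against
$a^{-z-1}\,\dif a$ over $[1,\tau]$, we see that the positive function
$\int_1^\tau a^{-z-1}H(a,\cdot)\,\dif a$ is fixed by $T_{g,z}$. Hence
$\rho_g(z)=1$. By Lemma~\ref{l.perron}, this equation has only one solution
$\alpha$ in $[0,1)$, so $\Lambda=\tau^\alpha$.

The same argument shows that the minimum of the ratio is also $\tau^\alpha$. As
$\tau>1$ was arbitrary, the invariance under dilations gives
$H_\zeta(a,\theta)=a^\alpha H_\zeta(1,\theta)$ for all $\zeta\in\mathcal L$ and
$a>0$. By \eqref{e.linear}, the continuous positive function $H_\zeta(1,\cdot)$
is a multiple of $\varphi$. By Step~1 there is equality in \eqref{e.mass}, so the
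multiple is $1-\alpha$.
\end{proof}

\subsection{Convergence of the rescaled minimizers}

For a cluster $B$ of $\mu$, write $v\coloneqq u_{\mu,\lambda}-y_B$ and
$M(t)\coloneqq\mu(\{0<|v|\le t\})$. The distance from $B$ at which $|v|$ reaches
$t$ will turn out to be of order
\[
\omega(t)\coloneqq t+\lambda\int_{\R^d\setminus B}\min\left(1,\frac t{|v|}\right)\dif\mu.
\]
The function $\omega$ is increasing and concave, $\omega(0+)=0$, and its right
derivative satisfies
\begin{equation}\label{e.omega}
t\,\omega'(t)=\omega(t)-\lambda M(t).
\end{equation}

In order to treat $\mu$ and its samples together, we consider a sequence of
compactly supported probability measures $\mu^{(n)}$, clusters $B_n$ of
$\mu^{(n)}$ with centers $c_n$ and radii $r_n$, and scales $t_n>0$. We denote the
associated objects by $\Phi_n,v_n,M_n,\omega_n$, and set
$\eps_n\coloneqq\omega_n(t_n)$. Let $\xi_n$ be the image of
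$\eps_n^{-1}\lambda\mu^{(n)}|_{\R^d\setminus B_n}$ under the map
$c_n+(r_n+\eps_nh)\theta\mapsto(h,\theta)$.

\begin{prop}\label{p.blowup}
Suppose that $\inf_nr_n>0$, that $\eps_n\to0$, and that $\xi_n$ converges vaguely
on $[0,\infty)\times S$ to $g(\theta)\,\dif h\,\dif\theta$. Then $\mathcal L$ is
not empty. With $\alpha$ and $\varphi$ as in Lemma~\ref{l.liouville},
\begin{equation}\label{e.conv1}
\lambda M_n(at_n)/\eps_n\to(1-\alpha)a^\alpha\qquad\text{for every }a>0.
\end{equation}
Moreover, if $|v_n(x_n)|=t_n$ and $\sgn(x_n-c_n)\to\theta$, then
\begin{equation}\label{e.conv2}
\dist(x_n,B_n)/\eps_n\to(1-\alpha)\varphi(\theta).
\end{equation}
\end{prop}

\begin{proof}
\emph{Step 1.} We rescale the optimality condition. Let $\nu_n$ be the image of
$\eps_n^{-1}\lambda\mu^{(n)}|_{\R^d\setminus B_n}$ under
$x\mapsto(|v_n(x)|/t_n,\sgn v_n(x))$. By the definition of $\eps_n$,
\[
\zeta_n\coloneqq\frac{t_n}{\eps_n}\,\delta_*+\min(1,1/b)\,\nu_n
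\]
is a probability measure on $E$, and $\nu_{\zeta_n}=\nu_n$. It is enough to argue
along subsequences, so we assume that $\zeta_n\to\zeta$. We write
$\Psi_n\coloneqq\Psi_{\zeta_n}$ and $H\coloneqq H_\zeta$. The formulas for $c_n$
and $r_n$ in Lemma~\ref{l.resolvent} give
\[
\Phi_n(y_{B_n}+t_ny)=\Phi_n(y_{B_n})+t_n\bigl(c_n\cdot y+r_n|y|+\eps_n\Psi_n(y)\bigr).
\]
For $h>0$, the vector
$Y=Y_n(h,\theta)\coloneqq v_n(c_n+(r_n+\eps_nh)\theta)/t_n$ is nonzero, and
therefore satisfies
\begin{equation}\label{e.rescaled}
(r_n+\eps_nh)\theta=r_n\sgn Y+\eps_np\qquad\text{for some }p\in\partial\Psi_n(Y).
\end{equation}
Fix $a>0$, and suppose that $|Y|\le a$. Then $|p|\le2\max(1,a)$, and we have
\begin{equation}\label{e.radialize}
h\le2\max(1,a),\qquad|\sgn Y-\theta|=O(\eps_n),\qquad h=p\cdot\sgn Y+O(\eps_n),
\end{equation}
uniformly in $(h,\theta)$. The first two bounds follow from \eqref{e.rescaled} by
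the triangle inequality. The third follows by taking the inner product of
\eqref{e.rescaled} with $\theta+\sgn Y$, which cancels the terms in $r_n$.

\emph{Step 2.} Let $(h_n,\theta_n)\to(h,\theta)$, with $h_n>0$. We claim that
\begin{align}
|Y_n(h_n,\theta_n)|\le a\text{ for infinitely many }n
&\quad\Longrightarrow\quad h\le H(a,\theta),\label{e.up}\\
|Y_n(h_n,\theta_n)|\ge a\text{ for infinitely many }n
&\quad\Longrightarrow\quad h\ge H(a-,\theta).\label{e.down}
\end{align}
Indeed, $p\cdot\sgn Y$ is a subgradient at $|Y|$ of the convex function
$a'\mapsto\Psi_n(a'\sgn Y)$. If $|Y|\le a$, it is at most the slope of this
function between $a$ and $a+\delta$. We use \eqref{e.radialize} and the locally
uniform convergence of $\Psi_n$, and then let $\delta\downarrow0$, to obtain
\eqref{e.up}. For \eqref{e.down}, note that $Y_n(\cdot,\theta_n)$ is continuous
and tends to $0$ at $0$. So there is $h_n'\le h_n$ with
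$|Y_n(h_n',\theta_n)|=a$, and we compare in the same way with the slope between
$a-\delta$ and $a$.

\emph{Step 3.} For almost every $a$, we have $H(a-,\theta)=H(a,\theta)$ for
almost every $\theta$. Fix such an $a$ and a continuous function $\chi$ on $S$,
and set
\[
j_n\coloneqq\chi(\sgn Y_n)\mathbf 1_{\{|Y_n|\le a\}},\qquad
j(h,\theta)\coloneqq\chi(\theta)\mathbf 1_{\{h\le H(a,\theta)\}}.
\]
By \eqref{e.radialize}, the $j_n$ are uniformly bounded and vanish outside a
fixed compact set. By Step~2, for almost every $(h,\theta)$ we have
$j_n(h_n,\theta_n)\to j(h,\theta)$ whenever $(h_n,\theta_n)\to(h,\theta)$. The
extended continuous mapping theorem \citep[Theorem~4.27]{Kal02} then gives
\[
\int_{\{b\le a\}}\chi\,\dif\nu_n=\int j_n\,\dif\xi_n
\longrightarrow\int\chi(\theta)H(a,\theta)g(\theta)\,\dif\theta.
\]
For all but countably many $a$, the left side converges to
$\int_{\{b\le a\}}\chi\,\dif\nu_\zeta$. Thus $\zeta\in\mathcal L$.

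By Lemma~\ref{l.liouville}, $\nu_\zeta(\{b\le a\})=(1-\alpha)a^\alpha$, which is
continuous in $a>0$. Since $\nu_n(\{b\le a\})=\lambda M_n(at_n)/\eps_n$, this
proves \eqref{e.conv1}. Finally, the ratio in \eqref{e.conv2} is bounded by
\eqref{e.radialize}, and each of its limit points equals $H(1,\theta)$ by
\eqref{e.up} and \eqref{e.down}.
\end{proof}

\subsection{Proofs of Theorems~\ref{t.outer} and~\ref{t.sample}}

\begin{proof}[Proof of Theorem~\ref{t.outer}]
Take $\mu^{(n)}=\mu$, $B_n=B$, and any positive $t_n\to0$. On each compact set,
$\xi_n$ eventually has the density
$\lambda(r+\eps_nh)^{d-1}f(c+(r+\eps_nh)\theta)$, which converges uniformly to
$g(\theta)$. So Proposition~\ref{p.blowup} applies. Part~1 follows from
Lemma~\ref{l.liouville}, and part~2 from \eqref{e.conv1}. For part~3, let
$\dist(x_n,B)\downarrow0$, and pass to a subsequence along which $\sgn(x_n-c)$
converges. We take $t_n=|v(x_n)|$, and divide \eqref{e.conv2} by \eqref{e.conv1}
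with $a=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t.sample}]
Write $u\coloneqq u_{\mu,\lambda}$ and $u_N\coloneqq u_{\mu_N,\lambda}$. All
statements below hold almost surely.

\emph{Step 1.} We construct $B_N$. By \citet[Proposition~6.3]{DM24}, there is a
coupling of $\mu$ and $\mu_N$ under which the mean of $|u(x)-u_N(x')|^2$ is at
most a constant times the Wasserstein distance $\mathcal W_1(\mu,\mu_N)$, which
tends to zero. Hence $\Phi_N\to\Phi$ uniformly. By strong convexity,
$\|u_N-u\|_\infty^2\le2\|\Phi_N-\Phi\|_\infty\to0$.

By \eqref{e.nojump}, for $k\ge1$ there is $A_k\subseteq B$ with
$\lambda_1(\mu|_{A_k})<\lambda$ and $\mu(B\setminus A_k)\le\mu(B)/(k+2)$. By
Lemma~\ref{l.sampling}, $\mu_N|_{A_k}$ is $\lambda$-cohesive for large $N$. The
datapoints in $A_k$ then lie in a single cluster
(\citealp{CGR17}; \citealp[Theorem~1.3]{DM24}). Let $B_N$ be this cluster for
$k=1$. As $\mu(A_1\cap A_k)>0$, it eventually contains the datapoints in each
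$A_k$, so its radius satisfies $\liminf r_N\ge r$.

Since $B_N$ meets $B$, we have $y_{B_N}\to y_B$, and
$|u-y_B|\le2\|u_N-u\|_\infty$ on $B_N$. The sets $\{|u-y_B|\le\delta\}$ are
compact and decrease to $B$ as $\delta\downarrow0$. Hence $r_N\to r$ and
$c_N\to c$. It also follows that, for each $t>0$,
\begin{equation}\label{e.omegaN}
\omega_N(t)=t-r_N+\lambda\int\frac t{\max(t,|u_N-y_{B_N}|)}\,\dif\mu_N
\longrightarrow\omega(t).
\end{equation}

\emph{Step 2.} Consider all sets of the form
$\{x:r_1<|x-c'|\le r_2,\ \sgn(x-c')\in R\}$, with $R$ a product of intervals.
They are semialgebraic of bounded complexity, so they form a
Vapnik--Chervonenkis class. The relative deviation bounds for such classes
\citep[Theorem~5.1]{BBL05} and the Borel--Cantelli lemma show that, for large
$N$, every set $A$ in the class satisfies
\[
|\mu_N(A)-\mu(A)|\le C\left(\sqrt{\mu(A)\frac{\log N}N}+\frac{\log N}N\right).
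\]
Suppose that $N_n\to\infty$, and that $\eps_n=\omega_{N_n}(t_n)$ tends to zero
and is at least $N_n^{-1}\log^2N_n$. For $0\le h_1<h_2$, the set
$(h_1,h_2]\times(R\cap S)$ corresponds to a member of the class with $\mu$-mass
$O(\eps_n)$, for which the error above is $o(\eps_n)$. Its $\xi_n$-measure
therefore converges to $(h_2-h_1)\int_{R\cap S}g$. This gives the vague
convergence required in Proposition~\ref{p.blowup}, along every such sequence.

\emph{Step 3.} Fix $\eta\in(0,1-\alpha)$ with $(\alpha+\eta)\beta<1$. There are
$\eps_0>0$ and $N_0$ such that
\begin{equation}\label{e.uniform}
\left|\frac{\lambda M_N(t)}{\omega_N(t)}-(1-\alpha)\right|\le\eta
\qquad\text{if }N\ge N_0\text{ and }\frac{\log^2N}N\le\omega_N(t)\le\eps_0,
\end{equation}
since otherwise some sequence as in Step~2 would violate \eqref{e.conv1}. By
\eqref{e.omega}, we have $|t\omega_N'/\omega_N-\alpha|\le\eta$ in the same range.
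Choose $t_0>0$ with $\omega(t_0)<\eps_0$. By \eqref{e.omegaN},
$t_0\le\omega_N(t_0)\le\eps_0$ for large $N$. Integrating downward from $t_0$, we
get
\[
t_0\,(t/t_0)^{\alpha+\eta}\le\omega_N(t)\le\eps_0\,(t/t_0)^{\alpha-\eta}
\]
for as long as $\omega_N(t)\ge N^{-1}\log^2N$. For large $N$, the lower bound
shows that this range includes $t=N^{-\beta}$. By \eqref{e.uniform},
$M_N(N^{-\beta})$ thus lies between constant multiples of
$N^{-(\alpha+\eta)\beta}$ and $N^{-(\alpha-\eta)\beta}$. The count in the theorem
is $NM_N(N^{-\beta})$, and $\eta$ can be taken arbitrarily small.
\end{proof}

\section{Technical lemmas}

We finish with three routine facts that were used above.

\begin{lem}\label{l.perron}
For $-2<z<1$, the number $\rho_g(z)$ is a simple eigenvalue of $T_{g,z}$. It has
an eigenfunction that is bounded and positive on $S$, and every nonnegative
eigenfunction is a multiple of this one. Moreover, $\rho_g(z)$ is continuous in
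$g$ for the uniform norm, and strictly increasing in $z\in[-1/2,1)$.
\end{lem}

\begin{proof}
We have $k_0\le2$, and $K(1,\theta;b,\theta')\le C\min(b,b^{-2})$ for
$b\notin[1/2,2]$. So $k_z$ is bounded. It is also symmetric and almost everywhere
positive. The first claims are then the Perron--Frobenius theorem for compact
self-adjoint operators with positive kernels; the eigenvalue equation defines the
eigenfunction at every point of $S$. Continuity in $g$ holds because $\rho_g(z)$
is the norm on $L^2(\dif\theta)$ of the kernel
$\sqrt{g(\theta)}\,k_z(\theta,\theta')\sqrt{g(\theta')}$.

The substitution $b\mapsto1/b$ shows that $k_z=k_{-1-z}$. Hence
\[
k_z(\theta,\theta')=\int_0^\infty K(1,\theta;b,\theta')\,b^{-1/2}
\cosh\bigl((z+\tfrac12)\log b\bigr)\,\dif b,
\]
which is strictly increasing in $z\ge-1/2$. For $-1/2\le z<z'<1$, testing
$T_{g,z'}$ on the positive eigenfunction of $T_{g,z}$ gives
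$\rho_g(z')>\rho_g(z)$.
\end{proof}

\begin{lem}\label{l.sampling}
Let $\mu_N$ be the empirical measures of independent samples from a compactly
supported probability measure $\mu$. If $\mu(A)>0$, then
$\lambda_1(\mu_N|_A)\to\lambda_1(\mu|_A)$ almost surely.

In the stochastic ball model, if $2\lambda_1(\sigma)<\lambda<2r$, then almost
surely the two balls are recovered for all large $N$. If $r<\lambda_1(\sigma)$,
then almost surely, for all large $N$, no value of $\lambda$ recovers them.
\end{lem}

\begin{proof}
Since $\lambda_1(c\mu)=\lambda_1(\mu)/c$, the first claim reduces to the case
$A=\R^d$. For probability measures, \citet[Propositions~6.1 and~6.2]{DM24} show
that $\lambda_1(\tilde\mu)\le\frac{1+2\eps}{1-\eps}\lambda_1(\mu)$ if
$|\dif\tilde\mu/\dif\mu-1|<\eps$, and that $\lambda_1$ is $3$-Lipschitz for the
$\infty$-Wasserstein distance. By the second fact, rounding $\mu$ and $\mu_N$ to
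a grid of mesh $\delta$ changes $\lambda_1$ by $O(\delta)$. The rounded measures
have finitely many atoms, whose masses converge. By the first fact, used in both
directions, their values of $\lambda_1$ converge. We then let
$\delta\downarrow0$.

By \citet[Theorem~1.7 and Proposition~2.1]{DM24}, the two balls are recovered if
and only if the restriction of $\mu_N$ to each is $\lambda$-cohesive and
$\lambda$ is less than the distance between the two empirical centroids. The two
cohesion thresholds converge to $2\lambda_1(\sigma)$, and the distance converges
to $2r$.
\end{proof}

\begin{lem}\label{l.countable}
For all but countably many $\lambda$, every cluster of $\mu$ satisfies
\eqref{e.nojump}.
\end{lem}

\begin{proof}
Let $\lambda'<\lambda$. By \citet[Theorem~1.3]{DM24}, each cluster $B'$ at
$\lambda'$ is $\lambda'$-cohesive, and lies in a cluster at $\lambda$ up to a
null set. So the sum of the squared masses of the clusters is nondecreasing in
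$\lambda$, and is continuous outside a countable set. At a point of continuity,
each cluster $B$ satisfies $\sum_{B'}\mu(B')^2\to\mu(B)^2$ as
$\lambda'\uparrow\lambda$, where the sum is over the clusters $B'$ that lie in
$B$ up to a null set. This sum is at most $\mu(B)\max_{B'}\mu(B')$, so
$\max_{B'}\mu(B')\to\mu(B)$. We take $A=B'\cap B$ in \eqref{e.nojump}.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Awasthi et~al.(2015)]{Awa15}
P.~Awasthi, A.~S. Bandeira, M.~Charikar, R.~Krishnaswamy, S.~Villar, and R.~Ward.
Relax, no need to round: integrality of clustering formulations. In \emph{ITCS}, 2015.

\bibitem[B\'erard and Gou\'er\'e(2011)]{BG11}
J.~B\'erard and J.-B. Gou\'er\'e. Survival probability of the branching random walk
killed below a linear boundary. \emph{Electron. J. Probab.}, 16, 2011.

\bibitem[Boucheron et~al.(2005)]{BBL05}
S.~Boucheron, O.~Bousquet, and G.~Lugosi. Theory of classification: a survey of some
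recent advances. \emph{ESAIM Probab. Stat.}, 9, 2005.

\bibitem[Brunet and Derrida(1997)]{BD97}
\'E.~Brunet and B.~Derrida. Shift in the velocity of a front due to a cutoff.
\emph{Phys. Rev. E}, 56, 1997.

\bibitem[Chaudhuri(1996)]{Cha96}
P.~Chaudhuri. On a geometric notion of quantiles for multivariate data.
\emph{J. Amer. Statist. Assoc.}, 91, 1996.

\bibitem[Chiquet et~al.(2017)]{CGR17}
J.~Chiquet, P.~Gutierrez, and G.~Rigaill. Fast tree inference with weighted fusion
penalties. \emph{J. Comput. Graph. Statist.}, 26, 2017.

\bibitem[Deny(1960)]{Den60}
J.~Deny. Sur l'\'equation de convolution $\mu=\mu*\sigma$.
\emph{S\'eminaire Brelot--Choquet--Deny}, 4, 1960.

\bibitem[Derrida and Simon(2007)]{DS07}
B.~Derrida and D.~Simon. The survival probability of a branching random walk in
presence of an absorbing wall. \emph{Europhys. Lett.}, 78, 2007.

\bibitem[Dunlap and Mourrat(2022)]{DM22}
A.~Dunlap and J.-C. Mourrat. Local versions of sum-of-norms clustering.
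\emph{SIAM J. Math. Data Sci.}, 4, 2022. arXiv:2109.09589.

\bibitem[Dunlap and Mourrat(2024)]{DM24}
A.~Dunlap and J.-C. Mourrat. Sum-of-norms clustering does not separate nearby balls.
\emph{J. Mach. Learn. Res.}, 25, 2024. arXiv:2104.13753.

\bibitem[Gantert et~al.(2011)]{GHS11}
N.~Gantert, Y.~Hu, and Z.~Shi. Asymptotics for the survival probability in a killed
branching random walk. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 47, 2011.

\bibitem[Girard and Stupfler(2015)]{GS15}
S.~Girard and G.~Stupfler. Extreme geometric quantiles in a multivariate regular
variation framework. \emph{Extremes}, 18, 2015.

\bibitem[Hardy et~al.(1952)]{HLP52}
G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya. \emph{Inequalities}.
Cambridge University Press, second edition, 1952.

\bibitem[Hocking et~al.(2011)]{Hoc11}
T.~D. Hocking, A.~Joulin, F.~Bach, and J.-P. Vert. Clusterpath: an algorithm for
clustering using convex fusion penalties. In \emph{ICML}, 2011.

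\bibitem[Huang and Bertozzi(2010)]{HB10}
Y.~Huang and A.~L. Bertozzi. Self-similar blowup solutions to an aggregation equation
in $\R^n$. \emph{SIAM J. Appl. Math.}, 70, 2010.

\bibitem[Jiang and Vavasis(2020)]{JV20}
T.~Jiang and S.~Vavasis. Certifying clusters from sum-of-norms clustering.
arXiv:2006.11355, 2020.

\bibitem[Kallenberg(2002)]{Kal02}
O.~Kallenberg. \emph{Foundations of Modern Probability}. Springer, second edition, 2002.

\bibitem[Lieb and Loss(2001)]{LL01}
E.~H. Lieb and M.~Loss. \emph{Analysis}. American Mathematical Society, second
edition, 2001.

\bibitem[Lindsten et~al.(2011)]{Lin11}
F.~Lindsten, H.~Ohlsson, and L.~Ljung. Clustering using sum-of-norms regularization:
with application to particle filter output computation. In \emph{IEEE Statistical
Signal Processing Workshop}, 2011.

\bibitem[Nellore and Ward(2015)]{NW15}
A.~Nellore and R.~Ward. Recovery guarantees for exemplar-based clustering.
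\emph{Inform. and Comput.}, 245, 2015.

\bibitem[Nguyen and Mamitsuka(2021)]{NM21}
C.~H. Nguyen and H.~Mamitsuka. On convex clustering solutions. arXiv:2105.08348, 2021.

\bibitem[Panahi et~al.(2017)]{Pan17}
A.~Panahi, D.~Dubhashi, F.~D. Johansson, and C.~Bhattacharyya. Clustering by sum of
norms: stochastic incremental algorithm, convergence and cluster recovery.
In \emph{ICML}, 2017.

\bibitem[Pelckmans et~al.(2005)]{Pel05}
K.~Pelckmans, J.~De~Brabanter, J.~Suykens, and B.~De~Moor. Convex clustering
shrinkage. In \emph{PASCAL Workshop on Statistics and Optimization of Clustering}, 2005.

\bibitem[Radchenko and Mukherjee(2017)]{RM17}
P.~Radchenko and G.~Mukherjee. Convex clustering via $\ell_1$ fusion penalization.
\emph{J. R. Stat. Soc. Ser. B}, 79, 2017.

\bibitem[Rockafellar(1970)]{Roc70}
R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem[Sun et~al.(2021)]{STY21}
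D.~Sun, K.-C. Toh, and Y.~Yuan. Convex clustering: model, theoretical guarantee and
efficient algorithm. \emph{J. Mach. Learn. Res.}, 22, 2021.

\end{thebibliography}
\end{document}
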